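# DELTA-CONVEX DEPENDENCE ON THE PARAMETER IN A SCALARIZATION METHOD AND THE GEOMETRY OF THE OBJECTIVE SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the marginal function of the Pascoletti–Serafini scalarization is locally a difference of convex functions of the reference point and the direction. The objective space is a Banach space spanned by the ordering cone, the dominated set is closed and convex, the marginal value is finite, and the search line meets the interior of that set. The answer is positive for all such problems exactly when the space has an equivalent norm with modulus of convexity of power type 2. In other spaces, smoothness of the boundary can compensate. For boundaries of class $C^{1,\alpha}$ the answer is always positive if $\alpha>(r-2)/(r+2)$, and there are counterexamples if $\alpha<(r-2)/(r+2)$. Here $r$ is the infimum of the power types of convexity of equivalent norms, and the threshold is 1 if there are none. In Banach lattices and UMD spaces there are counterexamples also at the threshold, when it is positive.

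2020 *Mathematics subject classification*: 90 C 29, 90 C 31, 46 B 20, 26 B 25.

## 1. Introduction

The method of Pascoletti and Serafini [12] treats a vector problem with objective $f:X\to Y$ and ordering cone $C$ by moving from a point $p$ in a direction $q$ as far as the set $A=f(X)-C$ allows. The optimal step $m(p,q)$ is the marginal function, and $g(p,q)=p+m(p,q)q$ is the point reached. Let $Y$ be a Banach space spanned by $C$, and let $A$ be closed and convex. We consider parameters for which $m$ is finite and the line $p+\mathbf Rq$ meets $\operatorname{int}A$. Sterna-Karwat [16] showed that $m$ and $g$ are then locally Lipschitz. She also pointed out that this cannot be read off from convexity, because $m$ need not be convex. It is natural to ask whether $m$ is at least locally a difference of continuous convex functions, that is, delta-convex (d.c.).

The answer depends on the geometry of $Y$. The function $m$ is locally d.c. for all such problems exactly when $Y$ has an equivalent norm with modulus of convexity of power type 2. In every other space $g$ is nowhere locally d.c., whatever the problem (Theorem 4.1). Nevertheless $m$ may be d.c. if $\partial A$ is smooth enough, and our main result finds the critical Hölder exponent of the normal in every Banach space (Theorem 5.1). For instance, in infinite-dimensional $L^r$ with $2<r<\infty$, a boundary of class $C^{1,\alpha}$ guarantees that $m$ is locally d.c. if and only if
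$$\alpha>\frac{r-2}{r+2}.$$
In dimension $n$ we show that, after a normalization, $1/m$ has a d.c. decomposition of size $O(\sqrt n)$. The Pareto cone shows that this order is best possible (Theorem 3.1).

Work after [16] includes sensitivity formulas for smooth finite-dimensional problems [5], and Lipschitz and subdifferential estimates for a fixed direction [9, 17]. The closest results belong to the theory of d.c. mappings.

- In spaces of power type 2, delta-convexity of $m$ can also be deduced from the implicit function theorem of Veselý and Zajíček [18] and a theorem of Duda, Veselý and Zajíček [4]. The latter characterizes these spaces by the delta-convexity of all vector-valued quadratic mappings. Our statement about $g$ is close to it.
- Kalton, Konyagin and Veselý [6] tested delta-convexity by martingales, and we use their method.
- Cepedello Boiso [3] characterized superreflexivity by d.c. approximation.
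- Zelený [20] found $C^{1,1}$ functions on $\ell_r$, $r>2$, which are not d.c. So even this much smoothness of $m$ would not by itself answer our question.

The converse for $m$, the critical exponent and the bound $\sqrt n$ appear to be new.

## 2. Preliminaries

Throughout, $Y\ne\{0\}$ is a real Banach space with closed unit ball $B$. A *problem* consists of a mapping $f:X\to Y$ and a convex cone $C$ such that $\operatorname{span}C=Y$ and $A=f(X)-C$ is closed and convex with nonempty interior. We put
$$m(p,q)=\sup\{t:p+tq\in A\},\qquad g(p,q)=p+m(p,q)q .$$
The parameter $(p,q)$ is *regular* if $m(p,q)$ is finite and $p+\mathbf Rq$ meets $\operatorname{int}A$. By [16, Proposition 3.1], $m$ is Lipschitz near each regular parameter.

For a mapping $F$ we write
$$\Delta F(z;d)=\tfrac12\big(F(z+d)+F(z-d)\big)-F(z),\qquad \delta F(z;d)=\tfrac12\big(F(z+d)-F(z-d)\big).$$
A continuous mapping $F$ on an open convex set is *d.c.* if $\|\Delta F\|\le\Delta\psi$ for some continuous convex $\psi$, called a control function. For real $F$ this means that $F$ is a difference of continuous convex functions. Compositions of locally d.c. mappings are locally d.c. [18, Theorem 4.2]. Hence so are products of real ones, and quotients with nonvanishing denominator.

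A space is *$r$-convexifiable*, $2\le r<\infty$, if it has an equivalent norm whose modulus of convexity is at least $c\epsilon^r$ for some $c>0$. On a 2-convexifiable space every mapping with Lipschitz derivative is d.c. [4, Theorem 11].

Let $0\le\alpha\le1$. We say that $A$ is *of class $C^{1,\alpha}$ at* $y_0\in\partial A$ if, for some $c$,
$$\|\xi-\xi'\|\le c\|y-y'\|^\alpha$$
whenever $y,y'\in\partial A$ are near $y_0$ and $\xi,\xi'$ are norm-one functionals attaining their maxima over $A$ at $y,y'$. For $\alpha=0$ this is no restriction. The property under study is the following.

$(D_\alpha)$: *For every problem in $Y$, the function $m$ is d.c. near every regular $(p,q)$ such that $A$ is of class $C^{1,\alpha}$ at $g(p,q)$.*

It becomes weaker as $\alpha$ increases. For $\alpha>0$ we always write $\theta=\alpha/(1+\alpha)$.

All martingales are defined on finite probability spaces and have a constant initial value. A martingale is *dyadic* if $dz_n=z_n-z_{n-1}=\varepsilon_nd_n$, where the $\varepsilon_n$ are independent fair signs and $d_n$ is *predictable*, that is, a function of $\varepsilon_1,\dots,\varepsilon_{n-1}$. Constants hidden in $\lesssim$ never depend on a martingale or on its length. The first lemma is a local form of [6, Lemma 2.4].

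**LEMMA 2.1.** *Let $V$ be convex, and let $w(z;d)=w(z;-d)\ge0$ be defined whenever $z\pm d\in V$. The sums $\mathbf E\sum_n w(z_{n-1};dz_n)$ are bounded over all dyadic martingales in $V$ if and only if $w\le\Delta\psi$ for some bounded function $\psi$ on $V$. Such a $\psi$ is convex and continuous on $\operatorname{int}V$.*

**PROOF.** If $\psi$ exists, the sums are at most $\mathbf E\psi(z_N)-\psi(z_0)$. Conversely, let $-\psi(z)$ be the supremum of the sums over martingales starting at $z$. Joining martingales which start at $z\pm d$ gives $\Delta\psi(z;d)\ge w(z;d)$. Finally, a bounded midpoint convex function on an open convex set is continuous and convex.

For real continuous $F$, let $D(F,V)$ be the supremum of these sums with $w=|\Delta F|$. Then $F$ is d.c. near a point exactly when $D(F,V)<\infty$ for some convex neighbourhood $V$ of that point.

**LEMMA 2.2** (Pisier [13]). *The following are equivalent:* (a) *$Y$ is $r$-convexifiable;* (b) *$\mathbf E\sum\|dv_n\|^r\lesssim1$ for all martingales in $B$;* (c) *the same holds for all dyadic martingales in $B$.*

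**PROOF.** The implication (a)$\Rightarrow$(b) is Pisier's martingale inequality, and (b)$\Rightarrow$(c) is trivial. Under (c), Lemma 2.1 gives a bounded $\psi$ with $\Delta\psi(x;b)\ge\|b\|^r$. We may take $\psi$ even with $\psi(0)=0$, so that $\psi(x)\ge\|x\|^r$. Then $B'=\{\psi\le2^{-r}\}\subseteq\frac12B$ is the unit ball of an equivalent norm. Let $c\ge1$ be a Lipschitz constant of $\psi$ on $\frac34B$. If $x\pm b\in B'$, then $x+c^{-1}\|b\|^rB\subseteq B'$. This gives (a).

We also need a weak form of the implicit function theorem of [18].

**LEMMA 2.3.** *Let $T(\tau,z)$ be a real d.c. function near $(\tau_0,z_0)$, with $\tau\in\mathbf R$, and suppose that $|T(\tau,z)-T(\tau',z)|\ge c|\tau-\tau'|$ for some $c>0$. There are points $\tau_1$ arbitrarily close to $\tau_0$ such that the local solution $\tau(t,z)$ of $T(\tau,z)=t$ is d.c. near $(T(\tau_1,z_0),z_0)$.*

**PROOF.** Let $\psi$ control $T$, and choose $\tau_1$ at which $\psi(\cdot,z_0)$ is differentiable. After subtracting a linear function, we may assume that this derivative is zero. By convexity and continuity, $\psi$ is then $c/2$-Lipschitz in $\tau$ near $(\tau_1,z_0)$.

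The local solution exists and is continuous, since $T$ is continuous and strictly monotone in $\tau$. Put $\chi(t,z)=\psi(\tau(t,z),z)$. Given an increment at $(t,z)$, let $\bar\tau=\tau+\Delta\tau$. Then
$$c|\Delta\tau|\le|T(\bar\tau,z)-t|\le\Delta\chi+\psi(\tau,z)-\psi(\bar\tau,z)\le\Delta\chi+\tfrac c2|\Delta\tau| .$$
Thus $2\chi/c$ controls $\tau$.

## 3. Delta-convex dependence of the marginal function on the parameter $(p,q)$

We have $m(p+t_0q,q)=m(p,q)-t_0$, and $m$ is positively homogeneous of degree $-1$ in $q$. Using also a translation and a dilation, we may normalize any regular parameter to $(0,q_0)$, with $\|q_0\|<1$ and $B\subseteq A$. This normalization is in force throughout the section.

Let $\rho$ be the Minkowski functional of $A$; it is 1-Lipschitz. As in [16], let $h(p,q)$ be the Minkowski functional of $A-p$, evaluated at $q$. Near $(0,q_0)$ we have $h>0$ and $m=1/h$, so it suffices to study $h$ on $U=\frac12B\times B$. There $0\le h\le2$, and $h(p,q)$ is the unique zero of
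$$t\mapsto\rho(q+tp)-t,$$
a function whose slopes are at most $-\frac12$. Put $y(p,q)=q+h(p,q)p$, so that $h=\rho(y)$, and define the convex function
$$\Phi(p,q)=\int_0^2\big(\rho(q+tp)-t\big)^+\,dt .$$
It satisfies $0\le\Phi\le1$ on $U$.

**LEMMA 3.1.** *Let $z=(p,q)$ and $d=(b,a)$, with $z\pm d\in U$, and let $\ell\in\partial\rho(y(z))$. Then, at $(z;d)$,*
$$\Delta y=(\Delta h)p+(\delta h)b,\qquad \Delta h\ge-2|\delta h|\,|\ell(b)|,\qquad \Delta\Phi\ge\tfrac14(\delta h)^2. \tag{1}$$

**PROOF.** The first formula is an identity. By convexity, $\Delta h\ge\ell(\Delta y)$, so $(1-\ell(p))\Delta h\ge(\delta h)\ell(b)$. Since $|\ell(p)|\le\frac12$, the second formula follows.

For the third, let $h_\pm=h(z\pm d)$, and let $u_\pm$ be the values of $\rho(q+tp)-t$ at $z\pm d$. For $t$ between $h_-$ and $h_+$, these values have opposite signs and $|u_\pm|\ge\frac12|t-h_\pm|$. The second difference of the integrand is therefore at least
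$$\tfrac12(u_+^++u_-^+)-\tfrac12(u_++u_-)^+=\tfrac12\min|u_\pm|\ge\tfrac14\min|t-h_\pm| .$$
For other $t$ it is nonnegative. Integration completes the proof.

**PROPOSITION 3.1.** *Let $N:\frac12B\to[0,\kappa^2]$ be continuous, with $\Delta N(p;b)\ge\|b\|^2$. Then*
$$\Psi(p,q)=2\kappa\Phi(p,q)+2\kappa^{-1}N(p)$$
*and $h+\Psi$ are convex on $U$, and $0\le\Psi\le4\kappa$. In particular, every 2-convexifiable space has $(D_0)$.*

**PROOF.** By (1),
$$-\Delta h\le\tfrac\kappa2(\delta h)^2+\tfrac2\kappa\|b\|^2\le\Delta\Psi .$$
In a 2-convexifiable space a function $N$ exists by Lemmas 2.1 and 2.2.

**THEOREM 3.1.** *If $\dim Y=n$ and $B\subseteq A$, there is a convex $\Psi:U\to[0,2\sqrt n]$ such that $h+\Psi$ is convex. If $Y=\ell_\infty^n$ and $A=(1,\dots,1)-\mathbf R^n_+$, then every convex $\Psi$ on $U$ for which $h+\Psi$ is convex has oscillation at least $\sqrt n/120$.*

**PROOF.** John's theorem gives a Euclidean norm with $\|\cdot\|\le|\cdot|\le\sqrt n\|\cdot\|$. Apply Proposition 3.1 with $N(p)=|p|^2$ and $\kappa=\sqrt n/2$.

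In the second case, put $w_i=1-p_i$, so that $h=\max(0,\max_iq_i/w_i)$. Let $\lambda=1/(12\sqrt n)$, and start from $w=(1,\dots,1)$, $t=\frac13$, $q=tw$. We perform stages $i=1,\dots,n$, stopping as soon as a stage ends with $|t-\frac13|>\frac16$.

Stage $i$ begins with $q=tw$ and $w_i=1$. With new signs $\eta_1,\eta_2$, put
$$t'=t+\eta_1\lambda,\quad t''=t'+\eta_2\lambda,\quad w'=w-\tfrac14\eta_1e_i,\quad w''=w'+\tfrac14\eta_2e_i .$$
Move the pair $(w,q)$ first to $(w',\,t'w'+\frac14\lambda e_i)$, and then to $(w'',t''w'')$. This defines a dyadic martingale. It stays in $U$, because $\frac12\le w_j\le\frac32$, $\frac1{12}\le t'\le\frac7{12}$ and $0\le t''\le\frac23$.

In the second move, $\Delta h=-\lambda/(4w_i')\le-\lambda/5$, so $\Delta\Psi\ge\lambda/5$. By Chebyshev's inequality, the probability of stopping early is at most $36\cdot2n\lambda^2=\frac12$. Hence the oscillation of $\Psi$ is at least $n\lambda/10=\sqrt n/120$.

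When $Y$ is not 2-convexifiable, $\sum\|b_n\|^2$ is not controlled along martingales. However, (1) involves only $\ell(b)$, and for a smooth boundary $\ell$ cannot change too often. The next proof uses this through a decomposition into scales, as in Young's integral [19] and in the variation estimates of Pisier and Xu [15].

**PROPOSITION 3.2.** *If $Y$ is $r$-convexifiable and $(r-2)/(r+2)<\alpha\le1$, then $Y$ has $(D_\alpha)$.*

**PROOF.** The hypothesis on $\alpha$ says that $\frac12-\frac1r<\theta$.

A subgradient of $\rho$ at a point $y$ near $q_0$ has the form $\xi/\xi(\hat y)$. Here $\hat y=y/\rho(y)$ is near $g(0,q_0)$, the norm-one functional $\xi$ supports $A$ at $\hat y$, and $\xi(\hat y)\ge1$. Hence $\rho$ has an $\alpha$-Hölder derivative, with some constant $c$, on a ball $q_0+3\eta B$. For $y,\tilde y\in q_0+\eta B$ and $\|u\|\le2\eta$,
$$\rho(y)+\rho'(y)(\tilde y+u-y)\le\rho(\tilde y+u)\le\rho(\tilde y)+\rho'(\tilde y)(u)+\tfrac{c}{1+\alpha}\|u\|^{1+\alpha}.$$
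Optimizing over $u$ of norm $(\|\rho'(y)-\rho'(\tilde y)\|/c)^{1/\alpha}\le2\eta$, we obtain
$$\|\rho'(y)-\rho'(\tilde y)\|^{1/\theta}\lesssim\rho(\tilde y)-\rho(y)-\rho'(y)(\tilde y-y). \tag{2}$$

Choose a convex neighbourhood $V\subseteq U$ of $(0,q_0)$ with $y(V)\subseteq q_0+\eta B$. Let $z_n=(p_n,q_n)$, $0\le n\le N$, be any dyadic martingale in $V$, with $dz_n=\varepsilon_n(b_n,a_n)$. Put $y_n=y(z_n)$ and $\ell_n=\rho'(y_n)$. Let $\Delta_n$ and $\delta_n$ be the values of $\Delta h$ and $\delta h$ at $(z_{n-1};(b_n,a_n))$. For an adapted sequence of functionals $\lambda_n$, write
$$[\lambda]=\Big(\mathbf E\sum_n\lambda_{n-1}(b_n)^2\Big)^{1/2}=\Big\|\sum_n\lambda_{n-1}(dp_n)\Big\|_{L^2}.$$

For $j\ge0$ define $\ell^j$ as follows. Start with $\ell^j_0=\ell_0$. Keep $\ell^j_n=\ell^j_{n-1}$ if $\|\ell_n-\ell^j_{n-1}\|\le2^{1-j}$, and otherwise update to $\ell^j_n=\ell_n$. Let $k_j$ be the number of updates. Then $\ell^0$ is constant and $[\ell^0]\le1$. Since the probability space is finite, $\ell^j=\ell$ for large $j$. Thus $S=\max_j[\ell^j]$ is finite.

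By (1), $\mathbf E\sum\delta_n^2\le4$ and $|\Delta_n|\le\Delta_n+4|\delta_n||\ell_{n-1}(b_n)|$. Hence
$$\mathbf E\sum|\Delta_n|\le2+8S. \tag{3}$$
It remains to bound $S$.

Add (2) over consecutive update times, starting from time 0, and use convexity after the last update. This gives
$$2^{-j/\theta}k_j\lesssim\rho(y_N)-\rho(y_0)-\sum_n\ell^j_{n-1}(y_n-y_{n-1}).$$
The conditional mean of $y_n-y_{n-1}$ is $\Delta_np_{n-1}+\delta_nb_n$. By (3) and the Cauchy–Schwarz inequality, the right side therefore has expectation at most $3+6S$. So
$$\mathbf Ek_j\lesssim2^{j/\theta}(1+S).$$

The sequence $\lambda=\ell^{j+1}-\ell^j$ is bounded by $3\cdot2^{-j}$ and changes at most $k_j+k_{j+1}$ times. Let $\sigma_0=0$, and let $\sigma_1,\sigma_2,\dots$ be the times of change, continued by $N$. Then
$$\sum_n\lambda_{n-1}(dp_n)=\sum_i\lambda_{\sigma_{i-1}}(p_{\sigma_i}-p_{\sigma_{i-1}}),$$
and the terms on the right are orthogonal. Hölder's inequality and Lemma 2.2(b), applied to the martingale $(p_{\sigma_i})$, give
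$$[\ell^{j+1}-\ell^j]\lesssim2^{-j}\big(\mathbf E(1+k_j+k_{j+1})\big)^{\frac12-\frac1r}\lesssim2^{-j}\big(2^{j/\theta}(1+S)\big)^{\frac12-\frac1r}.$$
These bounds are summable in $j$, because $\frac12-\frac1r<\theta$. Thus $S\lesssim(1+S)^{1/2}$, and so $S\lesssim1$. By (3), $D(h,V)<\infty$.

## 4. Delta-convex dependence of maximal values and solutions on the parameter $(p,q)$

Let $W$ be a Banach space with unit ball $B_W$, and let $\phi$ be a continuous convex function on $W$. Put
$$F_\phi(x,t,v)=\phi(x+tv),\qquad \Omega=5B_W\times[-3,3]\times B_W .$$
All our negative results rest on the following inequality.

**LEMMA 4.1.** *Let $(y_n,v_n)$ be a dyadic martingale in $B_W\times B_W$, and let $\ell_n\in\partial\phi(y_n)$ be adapted. Then*
$$\mathbf E\sum_n\ell_{n-1}(dv_n)^2\le36\,D(F_\phi,\Omega)^2 .$$

**PROOF.** Write the increments as $\varepsilon_n(a_n,b_n)$. At each node of the dyadic tree, consider the conditional expectation of the remaining part of $\sum\ell_{n-1}(b_n)^2$. Let $S^2$ be the largest of these numbers; we may assume $S>0$. It suffices to bound $S$, so we may restart the martingale at a node where the maximum is attained.

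Put $\gamma_n=\ell_{n-1}(b_n)/S$. Then $\mathbf E\sum\gamma_n^2=1$, every conditional remaining sum is at most 1, and $|\gamma_n|\le1$.

We construct a process $(y,t,v)$ starting at $(y_0,0,v_0)$. Stage $n$ begins at $(y_{n-1},t,v_{n-1})$. If $|t|>1$, the process is stopped. Otherwise, omitting the index $n$, we take new signs $\eta_1,\eta_2,\eta_3$ and add successively the three vectors
$$\big(\tfrac12\eta_1a+\tfrac12\gamma b,\ \eta_1\gamma,\ \tfrac12\eta_1b\big),\qquad
\big(\tfrac12\eta_2a-\tfrac12\gamma b,\ -\eta_2\gamma,\ \tfrac12\eta_2b\big),\qquad
\tfrac12\eta_3(\eta_1-\eta_2)(a,0,b).$$
Altogether $(y,v)$ moves by $\varepsilon_n(a,b)$, where
$$\varepsilon_n=\tfrac12(\eta_1+\eta_2)+\tfrac12\eta_3(\eta_1-\eta_2)$$
is a fair sign. So the stages reproduce the given martingale until the process stops. After that, we continue the signs $\varepsilon_n$ independently.

Put $x=y-tv$. In each move $dx=dy-t\,dv-v\,dt-dt\,dv$, and the last term cancels the summand $\pm\frac12\gamma b$ of $dy$. Hence $(x,t,v)$ is a dyadic martingale. It stays in $\Omega$, since $\|y\|\le\frac32$, $|t|\le3$ and $\|v\|\le1$. Along it $F_\phi=\phi(y)$, so in the first move of a stage convexity gives
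$$\Delta F_\phi\ge\tfrac12\gamma_n\ell_{n-1}(b_n)=\tfrac12S\gamma_n^2 .$$

Let $\Sigma$ be the expected sum of $\gamma_n^2$ over the stages performed. Then $D(F_\phi,\Omega)\ge S\Sigma/2$. The final value of $t$ has second moment $2\Sigma$, so the probability of stopping is at most $2\Sigma$. The omitted stages therefore contribute at most $2\Sigma$ to $\mathbf E\sum\gamma_n^2=1$. Thus $\Sigma\ge\frac13$, and $S\le6D(F_\phi,\Omega)$.

From now on we identify $Y$ with $W\times\mathbf R$, where $W$ is a closed hyperplane of $Y$. To a convex 1-Lipschitz function $\phi$ on $W$ with $\phi(0)=0$ we associate the problem

$(P_\phi)$: $\quad X=\{(x,\tau):\tau+\phi(x)\le0\},\quad f=\text{identity},\quad C=\{(x,\tau):\tau\ge2\|x\|\}$.

The function $\tau+\phi(x)$ increases strictly along every nonzero element of $C$. Hence $A=X$, and every boundary point of $A$ is $C$-maximal. With $e=(0,1)$, the parameter $(0,e)$ is regular. The unique solution of the scalar problem near this parameter is $g(p,q)$, and all the hypotheses of [16, Theorem 4.1] hold.

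**LEMMA 4.2.** *If the marginal function of $(P_\phi)$ is d.c. near $(0,e)$, then $F_\phi$ is d.c. near the origin.*

**PROOF.** For $\|v\|\le\frac12$, the equality $m((x,\tau),(v,1))=t$ is equivalent to $\tau=-t-F_\phi(x,t,v)$. The slopes of the right side in $t$ lie in $[-\frac32,-\frac12]$. By Lemma 2.3, $F_\phi$ is d.c. near some point $(0,t_1,0)$. Now use the identity $F_\phi(x,t,v)=F_\phi(x-t_1v,t+t_1,v)$.

**THEOREM 4.1.** *For a Banach space $Y$ the following are equivalent:*

(i) *$Y$ is 2-convexifiable;*

(ii) *for every problem, $m$ is d.c. near every regular parameter;*

(iii) *for every problem, $g$ is d.c. near every regular parameter;*

(iv) *for some problem, $g$ is d.c. near some regular parameter.*

**PROOF.** Proposition 3.1 gives (i)$\Rightarrow$(ii). Under (i) the mapping $(t,q)\mapsto tq$ is d.c., since its derivative is Lipschitz. So (iii) follows by composition. The implication (iii)$\Rightarrow$(iv) is clear.

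Assume (ii), and let $\phi$ be the norm of $W$. By Lemma 4.2, $F_\phi$ is d.c. near the origin. Since $F_\phi(\lambda^2x,\lambda t,\lambda v)=\lambda^2F_\phi(x,t,v)$, we have $D(F_\phi,\Omega)<\infty$. Apply Lemma 4.1 with $y_n=0$ and with $\ell_{n-1}\in\partial\phi(0)$ a norming functional of $b_n$. We get $\mathbf E\sum\|dv_n\|^2\lesssim1$ for dyadic martingales in $B_W$. By Lemma 2.2, $W$ is 2-convexifiable, and hence so is $Y$.

Assume (iv) at $(p_0,q_0)$. Choose a functional $\xi$ with $\xi(q_0)=1$. Then $m=\xi(g-p)/\xi(q)$ is d.c. near $(p_0,q_0)$. The function
$$T(\tau,q)=m(p_0+\tau q_0,q)$$
is continuous, is concave in $\tau$, and equals $m(p_0,q_0)-\tau$ for $q=q_0$. Its slopes in $\tau$ are therefore at most $-\frac12$ near $(0,q_0)$. With $\tau(t,q)$ from Lemma 2.3, the mapping
$$(t,q)\mapsto tq=g\big(p_0+\tau(t,q)q_0,\,q\big)-p_0-\tau(t,q)q_0$$
is d.c. near some point. A translation changes a bilinear mapping only by an affine one, so this mapping is d.c. near the origin. Hence so is $\|x+tv\|$. The preceding paragraph, with $Y$ in place of $W$, now gives (i).

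Under the hypotheses of [16, Theorem 4.1], the maximal points are given locally by $s=f^{-1}\circ g$. Composition gives the following.

**COROLLARY 4.1.** *Assume these hypotheses at a regular parameter. Let $Y$ be 2-convexifiable, and let the local inverse of $f$ be the restriction of a locally d.c. mapping on an open subset of $Y$. Then $s$ is d.c. near that parameter. If $Y$ is not 2-convexifiable, the conclusion fails for every $(P_\phi)$, although $f$ is the identity.*

## 5. The critical smoothness of the boundary

We now show that Proposition 3.2 is sharp. Finite-dimensional spaces have $(D_0)$, so in the lemmas and propositions below $Y=W\times\mathbf R$ is infinite-dimensional and $0<\alpha\le1$.

Let $\mathcal K$ be the set of differentiable convex functions $\phi$ on $W$ such that
$$\phi(0)=0,\qquad\|\phi'(x)\|\le1,\qquad\|\phi'(x)-\phi'(\tilde x)\|\le\|x-\tilde x\|^\alpha .$$
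It is convex, bounded and complete for the norm $\sup_x\|\phi'(x)\|$. For $\phi\in\mathcal K$, the set $A$ of $(P_\phi)$ is of class $C^{1,\alpha}$ at every boundary point, since its supporting functionals are the positive multiples of $(\phi'(x),1)$.

**LEMMA 5.1.** *If $Y$ has $(D_\alpha)$, then*
$$\mathbf E\Big\|L^{-1/2}\sum_{n=1}^L\varepsilon_n\phi'(y_{n-1})\Big\|\lesssim1,$$
*uniformly over $\phi\in\mathcal K$, $L\ge1$ and dyadic martingales $(y_n)$ in $B_W$.*

**PROOF.** By Lemma 4.2, the closed sets
$$\mathcal K_j=\{\phi\in\mathcal K:D(F_\phi,j^{-1}\Omega)\le j\}$$
cover $\mathcal K$. By Baire's theorem, one of them has a relative interior point $\phi_0$. For some $\lambda>0$, this set contains $(1-\lambda)\phi_0+\lambda\phi$ for every $\phi\in\mathcal K$. Since $D$ is a seminorm, $D(F_\phi,j^{-1}\Omega)\le2j/\lambda$ on all of $\mathcal K$.

If $\phi\in\mathcal K$, then $\tilde\phi(x)=j^{-4}\phi(j^2x)$ belongs to $\mathcal K$, and
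$$F_\phi(x,t,v)=j^4F_{\tilde\phi}(x/j^2,t/j,v/j).$$
Hence $D(F_\phi,\Omega)$ is bounded on $\mathcal K$.

Let $Z$ be the normalized sum in the statement. Choose a random vector $v_L\in B_W$ with $Z(v_L)\ge\frac12\|Z\|$, and let $v_n$ be its conditional expectations. Then
$$\tfrac12\mathbf E\|Z\|\le L^{-1/2}\,\mathbf E\sum\varepsilon_n\phi'(y_{n-1})(dv_n)\le\Big(\mathbf E\sum\phi'(y_{n-1})(dv_n)^2\Big)^{1/2}.$$
Lemma 4.1 completes the proof.

To use this lemma we need smooth convex functions whose derivatives are prescribed, at least approximately, along a martingale. Exact interpolation in spaces with a smooth norm is treated in [1]. Since $W$ is arbitrary, we work on the dual side and regularize a maximum, as in [11].

Let $\mathcal T$ be the binary tree of sign sequences of length less than $L$, with graph distance $d$. Let $(e_\nu)$ be the standard basis of $\ell_2(\mathcal T)$, whose norm we denote by $|\cdot|$. For $\nu=(\varepsilon_1,\dots,\varepsilon_n)$ put
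$$c_\nu=L^{-1/2}\sum_{i=1}^n\varepsilon_i\,e_{(\varepsilon_1,\dots,\varepsilon_{i-1})}.$$
Along the random branch $\nu_n=(\varepsilon_1,\dots,\varepsilon_n)$ these vectors form a dyadic martingale. Moreover,
$$|c_\nu|\le1,\qquad|c_\nu-c_{\nu'}|^2\ge d(\nu,\nu')/L. \tag{4}$$

Let $\mathcal P$ be the simplex of probability measures on $\mathcal T$. We identify nodes with point masses, and extend every family indexed by nodes affinely to $\mathcal P$. Thus $c_\mu=\sum\mu(\nu)c_\nu$. Finally, put
$$Q_\nu(\mu)=\sum_{\nu'}\mu(\nu')|c_{\nu'}-c_\nu|^2 .$$

**LEMMA 5.2.** *Let $Y$ have $(D_\alpha)$. Let $G_\nu\in W^*$ satisfy $\|G_\nu\|\le\kappa$, and let $H$ be a continuous function on $\mathcal P$ such that*
$$\|G_\mu-G_{\mu'}\|^{1/\theta}\le\kappa\Big(H\big(\tfrac{\mu+\mu'}2\big)-\tfrac12H(\mu)-\tfrac12H(\mu')\Big). \tag{5}$$
*For each node $\nu$, let $\hat\nu\in\mathcal P$ maximize $H(\mu)-Q_\nu(\mu)-|c_\mu-c_\nu|^2$. Then*
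$$\mathbf E\Big\|L^{-1/2}\sum_{n=1}^L\varepsilon_nG_{\hat\nu_{n-1}}\Big\|\lesssim1,$$
*with a constant depending only on $Y$, $\alpha$ and $\kappa$.*

**PROOF.** We first lift the martingale $(c_\nu)$ to $W$. Let $E$ be the span of the $G_\nu$. Choose a finite subset of $B_W$ on which every $\xi\in E$ takes a value at least $\frac12\|\xi\|$. For $\zeta$ in the annihilator of this subset, $\|\xi+\zeta\|\ge\frac12\|\xi\|$, and hence $\|\zeta\|\le3\|\xi+\zeta\|$.

By Dvoretzky's theorem there is a linear map $J$ from $\ell_2(\mathcal T)$ into the annihilator with $4|c|\le\|Jc\|\le8|c|$. For each node $\nu$, the functional $\xi+Jc\mapsto\langle c,c_\nu\rangle$ has norm at most $\frac34$. By Helly's theorem it is the evaluation at some $y_\nu\in B_W$. Choose these points at the terminal nodes, and take conditional expectations at the others. We obtain a dyadic martingale in $B_W$ such that
$$G_\mu(y_\nu)=0,\qquad(Jc)(y_\nu)=\langle c,c_\nu\rangle .$$

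For either choice of sign, define
$$\ell_\mu=4Jc_\mu\pm G_\mu,\qquad R(\mu)=|c_\mu|^2+\sum_\nu\mu(\nu)|c_\nu|^2-H(\mu),$$
$$\phi_\pm(x)=\max_{\mu\in\mathcal P}\big(\ell_\mu(x)-R(\mu)\big).$$
Let $\mu$ and $\mu'$ attain the maxima at $x$ and $x'$. We use first (5), together with $1/\theta\ge2$ and $|c_\mu|\le1$, and then compare both maximizers with their midpoint. This gives
$$\|\ell_\mu-\ell_{\mu'}\|^{1/\theta}\lesssim R(\mu)+R(\mu')-2R\big(\tfrac{\mu+\mu'}2\big)\le\tfrac12(\ell_\mu-\ell_{\mu'})(x-x').$$
As $1/\theta-1=1/\alpha$, the subgradient $\ell_\mu$ is a bounded, $\alpha$-Hölder function of $x$. It is therefore the derivative of $\phi_\pm$. A positive multiple of $\phi_\pm-\phi_\pm(0)$, with a factor depending only on $\alpha$ and $\kappa$, belongs to $\mathcal K$.

At $x=y_\nu$, the expression to be maximized is, for both signs,
$$2|c_\nu|^2+H(\mu)-Q_\nu(\mu)-|c_\mu-c_\nu|^2 .$$
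Hence $\phi_+'(y_\nu)-\phi_-'(y_\nu)=2G_{\hat\nu}$. Apply Lemma 5.1 to both functions.

We use this lemma with two choices of $H$. The first is the entropy.

**PROPOSITION 5.1.** *Let $0<\alpha<1$ and $r_\alpha=2(1+\alpha)/(1-\alpha)$. If $Y$ has $(D_\alpha)$, then $Y$ is $r$-convexifiable for every $r>r_\alpha$.*

**PROOF.** For $\xi\in W^*$ put
$$a_L(\xi)=\sup\mathbf E\Big\|\xi+\sum_{n=1}^L\varepsilon_nu_{\nu_{n-1}}\Big\|,$$
the supremum being taken over all families $(u_\nu)$ in the unit ball of $W^*$. Write $a_L=a_L(0)$.

Given such a family, take
$$G_\nu=L^{-\theta}u_\nu,\qquad H=\frac{\operatorname{Ent}}{10L},\qquad \operatorname{Ent}(\mu)=-\sum\mu(\nu)\log\mu(\nu).$$
By Pinsker's inequality, the bracket in (5) is at least $\|\mu-\mu'\|_1^2/(80L)$. The left side of (5) is at most $L^{-1}\|\mu-\mu'\|_1^{1/\theta}$. So (5) holds with $\kappa$ depending only on $\alpha$.

Fix $\nu$, and let $\bar d$ be the mean of $d(\cdot,\nu)$ under $\hat\nu$. Comparison with the point mass at $\nu$ gives $Q_\nu(\hat\nu)\le H(\hat\nu)$. By (4), $10\bar d\le\operatorname{Ent}(\hat\nu)$. There are at most $3^k$ nodes at distance $k$ from $\nu$, so Gibbs' inequality gives
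$$\operatorname{Ent}(\hat\nu)\le2\bar d+\log\sum_{k\ge0}3^ke^{-2k}\le2\bar d+1 .$$
Thus $\bar d\le\frac18$, and $\|u_{\hat\nu}-u_\nu\|\le\frac14$. Lemma 5.2 now yields
$$\mathbf E\Big\|\sum\varepsilon_nu_{\nu_{n-1}}\Big\|\le cL^{\frac12+\theta}+\tfrac14a_L .$$
Taking the supremum, we get $a_L\lesssim L^{\frac12+\theta}=L^{1-1/r_\alpha}$.

The rest follows an argument of Pisier [13]. For $\|u\|\le1$ we have
$$a_L(\xi)\ge\tfrac12\big(a_{L-1}(\xi+u)+a_{L-1}(\xi-u)\big).$$
By induction on the length, $a_L(\xi)$ therefore also bounds $\mathbf E\|\xi+\sum\varepsilon_nu_n\|$ for any predictable sequence in the unit ball which has at most $L$ nonzero terms on each path.

Let $(v_n)_{n\le N}$ be a dyadic martingale in $B_W$ with $dv_n=\varepsilon_nb_n$, and let $0<\lambda\le1$. Denote by $k$ the number of steps with $\|b_n\|>\lambda$. At the first $L$ such steps let $u_n$ be a norming functional of $b_n$, and at all other steps put $u_n=0$. Then
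$$\lambda L\,\mathbf P(k\ge L)\le\mathbf E\sum u_n(b_n)=\mathbf E\Big(\sum\varepsilon_nu_n\Big)(v_N)\le a_L .$$
Choose $L\lesssim\lambda^{-r_\alpha}$ with $a_L\le\lambda L/2$. Restarting after every $L$ such steps, we find $\mathbf P(k\ge iL)\le2^{-i}$. Hence $\mathbf Ek\lesssim\lambda^{-r_\alpha}$. Summation over $\lambda=2^{-j}$ gives $\mathbf E\sum\|dv_n\|^r\lesssim1$ for $r>r_\alpha$, and Lemma 2.2 applies.

At the critical exponent a single scale is not enough, and we superpose many. The path used below is modelled on the known fact that $\ell_\beta$-valued functions of Hölder exponent $\frac1\beta-\frac12$ need not be stochastically integrable [10].

**PROPOSITION 5.2.** *Let $0<\alpha\le1$ and $1/\beta=\frac12+\theta$. If $Y^*$ contains the spaces $\ell_\beta^n$ uniformly, then $Y$ fails $(D_\alpha)$.*

**PROOF.** Suppose that $(D_\alpha)$ holds. Every hyperplane of $\ell_\beta^{2n}$ contains $\ell_\beta^n$, so $W^*$ also contains these spaces uniformly.

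Let $L=2^K$. For $1\le k\le K$, divide $\{1,\dots,L\}$ into $2^k$ consecutive blocks of equal length, called blocks of level $k$. The set $\mathcal I$ of all blocks has fewer than $2^{K+1}$ elements. Define $\gamma_n\in\mathbf R^{\mathcal I}$ by
$$\gamma_n(I)=2^{-k\theta}\operatorname{dist}\big(2^k(n-\tfrac12)/L,\ \mathbf Z\big)\,\mathbf 1_{\{n\in I\}}\qquad(I\text{ of level }k).$$
For a constant $c_0$ depending only on $\theta$, we have $\|\gamma_n\|_1\le c_0$ and
$$\|\gamma_n-\gamma_{n'}\|_1\le\sum_k2^{-k\theta}\min\big(1,2^k|n-n'|/L\big)\le c_0\big(|n-n'|/L\big)^\theta .$$
For a node $\nu$ of length $n-1$, put $\gamma_\nu=\gamma_n$. By (4),
$$\|\gamma_\nu-\gamma_{\nu'}\|_1\le c_0|c_\nu-c_{\nu'}|^{2\theta}. \tag{6}$$

Let $\sigma=\max(\beta,1+1/K)\le2$. Then $\|\cdot\|_\beta\le2\|\cdot\|_\sigma$ on $\mathbf R^{\mathcal I}$. Choose a linear map $T:\mathbf R^{\mathcal I}\to W^*$ with $\|\gamma\|_\beta\lesssim\|T\gamma\|\le\|\gamma\|_\beta$, and set
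$$G_\nu=K^{-1/2}T\gamma_\nu,\qquad H(\mu)=\min_\nu\Big(Q_\nu(\mu)-\big\|(\gamma_\mu-\gamma_\nu)/c_0\big\|_\sigma^{1/\theta}\Big).$$

We use the inequality of [2],
$$\tfrac12\big(\|x+b\|_\sigma^2+\|x-b\|_\sigma^2\big)\ge\|x\|_\sigma^2+(\sigma-1)\|b\|_\sigma^2 .$$
Raising it to the power $1/(2\theta)\ge1$ gives
$$\Delta\big(\|\cdot\|_\sigma^{1/\theta}\big)(x;b)\ge\big(K^{-1/2}\|b\|_\sigma\big)^{1/\theta}.$$
Each $Q_\nu$ is affine. So each function under the minimum satisfies (5) with $\kappa=(4c_0)^{1/\theta}$, and therefore $H$ does too.

By (6), $H$ vanishes at the point masses. Also $H\le Q_\nu$ for every $\nu$. We may thus take $\hat\nu=\nu$ in Lemma 5.2. With $Z=L^{-1/2}\sum\varepsilon_n\gamma_n$, it gives $\mathbf E\|Z\|_\beta\lesssim K^{1/2}$.

On the other hand, the distance in the definition of $\gamma_n(I)$ has mean at least $\frac14$ over $n\in I$. For a block $I$ of level $k$, Khintchine's inequality gives
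$$\mathbf E|Z(I)|\gtrsim2^{-k\theta}2^{-k/2}=2^{-k/\beta}.$$
Hence
$$\mathbf E\|Z\|_\beta\ge\Big(\sum_I(\mathbf E|Z(I)|)^\beta\Big)^{1/\beta}\gtrsim K^{1/\beta}=K^{\frac12+\theta}.$$
For large $K$ this is a contradiction.

Let $r(Y)$ be the infimum of those $r$ for which $Y$ is $r$-convexifiable. By [13], it is finite exactly when $Y$ is superreflexive. Put
$$\alpha(Y)=\frac{r(Y)-2}{r(Y)+2},$$
with $\alpha(Y)=1$ when $r(Y)=\infty$.

**THEOREM 5.1.** *Every Banach space $Y$ has $(D_\alpha)$ for $\alpha(Y)<\alpha\le1$, and fails $(D_\alpha)$ for $0\le\alpha<\alpha(Y)$. If $\alpha(Y)>0$ and $Y$ is a Banach lattice or a UMD space, then $Y$ also fails $(D_{\alpha(Y)})$.*

**PROOF.** The first sentence follows from Propositions 3.2 and 5.1 and the monotonicity of $(D_\alpha)$.

For the second, let $\beta$ be the supremum of the Rademacher types of $Y^*$. By the Maurey–Pisier theorem [8], $Y^*$ contains the spaces $\ell_\beta^n$ uniformly. A Banach lattice or UMD space of type $t>1$ has, for each $t'\in(1,t)$, an equivalent norm with modulus of smoothness of power type $t'$; see [7, Section 1.f] and [14, Chapter 10]. Conversely, such a norm implies type $t'$.

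Applying this to $Y^*$ and using duality, we obtain $1/\beta=1-1/r(Y)$. For $\alpha=\alpha(Y)$, this equals $\frac12+\theta$. Proposition 5.2 completes the proof.

**COROLLARY 5.1.** *A Banach space is superreflexive if and only if it has $(D_\alpha)$ for some $\alpha<1$. For infinite-dimensional spaces:*

(a) *$L^r$ with $1<r\le2$ has $(D_\alpha)$ for every $\alpha\in[0,1]$;*

(b) *$L^r$ with $2<r<\infty$ has $(D_\alpha)$ if and only if $\alpha>(r-2)/(r+2)$;*

(c) *$L^1$, $L^\infty$, $c_0$ and $C(K)$ fail $(D_\alpha)$ for every $\alpha\in[0,1]$.*

**PROOF.** For $1<r<\infty$, the space $L^r$ is $\max(2,r)$-convexifiable, and no smaller exponent is possible. The spaces in (c) are nonreflexive lattices. Apply Theorems 4.1 and 5.1.

## 6. Conclusions

The Lipschitz theorems of [16] hold in every normed space, whereas their delta-convex versions depend on its modulus of convexity. Our counterexamples for $m$ are all of the form $(P_\phi)$. They have the identity as objective, a closed pointed ordering cone with interior, and unique solutions. Thus the failure is caused neither by degeneracy of the problem nor by $f$. The value and the point at which it is attained can also behave differently. In $L^4$, a boundary of class $C^{1,1/2}$ makes $m$ locally d.c. at regular parameters, while $g$ is d.c. near none of them.

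One case is left open. If $\alpha(Y)=0$, Theorem 4.1 decides whether the property holds at the critical exponent. If $\alpha(Y)>0$, we have decided this only when Proposition 5.2 applies, which includes all Banach lattices and UMD spaces. In particular, we do not know whether $(D_1)$ forces an arbitrary Banach space to be superreflexive.
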